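# Smoothing by mollifiers without the Reduction Ansatz: almost every objective function

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask whether mollification of the lower level optimal value function preserves the Karush–Kuhn–Tucker points of a semi-infinite problem whose constraints are fixed and possibly degenerate. Let the feasible set in $\mathbb R^n$ be compact and satisfy the Extended Mangasarian–Fromovitz Constraint Qualification. For almost every linear perturbation of the objective function and all small smoothing radii, we prove that the original and the smoothed Karush–Kuhn–Tucker points are in one-to-one correspondence and have equal Morse indices. The constraint function must be $C^N$ and the index set a finite union of $C^N$ images of the $m$-cube, with $N\ge\gamma(n)\,m$. This covers all real analytic constraints. For $n=2$ the linear growth in $m$ is necessary: there are $C^N$ descriptions of the unit disc, with $m=4N+2$, for which smoothing gives every nonzero linear objective function at least a prescribed number of local minimizers.

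**Keywords** Semi-infinite optimization · Mollifier · Morse index · Sard theorem · Semialgebraic approximation

**AMS Subject Classification** 90C34 · 90C31 · 14P10

## 1 Introduction

This article is about the family of problems

$$SIP(c):\quad \min_{x\in\mathbb R^n}\ f(x)-c^\top x\quad\text{subject to}\quad g(x,y)\ge0\ \text{ for all } y\in Y,$$

where $c\in\mathbb R^n$, the functions $f$ and $g$ are $C^2$, and $Y\subset\mathbb R^m$ is nonempty and compact. With $G(x)=\min_{y\in Y}g(x,y)$, the feasible set is $M=\{G\ge0\}$. Jongen and Stein [11] replace $G$ by its mollification $G^\varepsilon=\eta_\varepsilon*G$. This gives a smooth problem $SIP^\varepsilon(c)$ with feasible set $M^\varepsilon=\{G^\varepsilon\ge0\}$. They prove in [11,12] that, for small $\varepsilon$, the Karush–Kuhn–Tucker (KKT) points of both problems correspond to each other and have the same Morse indices.

Their theorem needs the Reduction Ansatz at each KKT point. This means that the active indices are finitely many nondegenerate minimizers of the lower level problem. The theorem also needs linearly independent active gradients. These conditions are generic if $g$ may be perturbed [19]. In many models, however, $g$ is prescribed and its degeneracy is part of the structure. For example, let $x_3\le1$ and $x_3+y_1x_1+y_2x_2\ge0$ for all $y$ on the unit circle. For an open set of linear objective functions the origin is optimal, and there the whole circle is active. Semidefinite constraints behave similarly at multiple eigenvalues.

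We therefore ask the following question. *If the constraints are left as they are, does mollification preserve KKT points and Morse indices for almost every $c$?*

The answer depends on smoothness, as in Sard's theorem. Suppose that $M$ is compact and satisfies the usual constraint qualification. Theorem 3.2 says yes if the constraints have sufficiently many derivatives, with no nondegeneracy condition on the active indices or their gradients. Theorem 3.3 shows that, under the smoothness assumed in [11], the answer can be no for *every* $c\ne0$, even when $M$ is a disc. For $n=2$ the two theorems show that the number of derivatives needed is of exact order $m$.

The unsmoothed problem is well understood for almost every $c$. The set $M$ has positive reach [6], and Fu [7] developed Morse theory on such sets. We use his notion of nondegeneracy. For semialgebraic problems, generic linear perturbations are studied in [5]. The Moreau envelope preserves critical points by construction [4], but convolution has no such property. Schechtman [15] describes the limits of gradients of definable smoothing families. Kong and Lewis [13] prove a linear error bound for Goldstein subgradients near minimizers with an active manifold, which is close in spirit to our Sect. 3.3. Both results concern first derivatives. Guan and So [9] use second derivatives of convolutions, for functions with Lipschitz gradient. To our knowledge, the only earlier correspondence theorem for the mollified problem is that of [11,12].

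The difficulty is that $D^2G^\varepsilon$ averages the second derivatives of $G$ over a ball, mostly at points off $\partial M$, whereas the Morse index depends only on $M$ and the objective function. We follow Yomdin's method [18] and approximate $G$, at each scale, by a semialgebraic function of small complexity. This does not finish the proof, because mollification destroys semialgebraicity. The remaining step combines a Harnack inequality for the kernel with a pigeonhole argument.

Section 2 collects preliminaries. Section 3 states both theorems and proves the positive one. The counterexample is constructed in Sect. 4, and Sect. 5 gives an application to the min–max digraph.

## 2 Preliminaries

### 2.1 The feasible set and its mollification

We write $|\cdot|$ for the Euclidean norm and $\operatorname{vol}$ for Lebesgue measure. The standard mollifier $\eta$ is a multiple of $\exp(1/(|z|^2-1))$ for $|z|<1$, vanishes elsewhere, and has integral one. We put $\eta_\varepsilon=\varepsilon^{-n}\eta(\cdot/\varepsilon)$. Throughout, $C$ denotes constants that may depend on the data but not on the smoothing radius.

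It is convenient to use $h=h^0=-G$ and $h^\varepsilon=-G^\varepsilon$. The subdifferential of $h$ is

$$\partial h(x)=\operatorname{conv}\{-\nabla_xg(x,y)\mid y\in Y,\ g(x,y)=G(x)\}.$$

The following assumption is in force in Sects. 2 and 3.

**Assumption 2.1** The set $M$ is nonempty and compact. The Extended Mangasarian–Fromovitz Constraint Qualification (EMFCQ) holds, that is, $0\notin\partial h(x)$ whenever $h(x)=0$.

Let $\Omega$ be a closed cube containing all points at distance at most $4$ from $M$. Choose $L$ and $\kappa$ strictly larger than the maxima of $|\nabla_xg|$ and $\|D^2_xg\|$ on $\Omega\times Y$. On $\Omega$ the function $h$ is $L$-Lipschitz and *$\kappa$-semiconvex*, meaning that $h+\frac\kappa2|\cdot|^2$ is convex. At interior points, $\xi\in\partial h(x)$ is equivalent to

$$h(x')\ge h(x)+\xi^\top(x'-x)-\tfrac\kappa2|x'-x|^2\quad\text{for all }x'\in\Omega. \tag{2.1}$$

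On a slightly smaller cube, $h^\varepsilon$ has the same properties. With the Goldstein subdifferential [8]

$$\partial_rh(x)=\operatorname{conv}\bigcup_{|z-x|\le r}\partial h(z)$$

we have

$$\nabla h^\varepsilon(x)\in\partial_\varepsilon h(x),\qquad |h^\varepsilon-h^{\varepsilon'}|\le L|\varepsilon-\varepsilon'|,\qquad \|D^2h^\varepsilon\|\le C/\varepsilon .$$

By EMFCQ, $\partial M=h^{-1}(0)$ is locally a Lipschitz graph, and $M$ is the closure of $\{h<0\}$. The set $M^\varepsilon$ lies within distance $\varepsilon$ of $M$ and converges to $M$ in the Hausdorff distance. The zeros of $h^\varepsilon$ lie within distance $\varepsilon$ of $\partial M$. By compactness there is thus a $\beta>0$ such that, for all small $\varepsilon\ge0$, we have $|\xi|\ge\beta$ whenever $h^\varepsilon(x)=0$ and $\xi\in\partial h^\varepsilon(x)$.

Put

$$\mathcal N^\varepsilon=\{(x,\lambda\xi)\mid x\in M^\varepsilon,\ \xi\in\partial h^\varepsilon(x),\ \lambda\ge0,\ \lambda h^\varepsilon(x)=0\}.$$

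A point $x$ is a KKT point of $SIP^\varepsilon(c)$ if $(x,c-\nabla f(x))\in\mathcal N^\varepsilon$. The case $\varepsilon=0$ is $SIP(c)$. Let

$$\rho=\min\{1,\beta/(2\kappa)\},\qquad W=\{w\mid\operatorname{dist}(w,M)<\rho/2\}.$$

**Lemma 2.2** *For small $\varepsilon\ge0$, each $w\in W$ has a unique representation $w=x+\nu$ with $(x,\nu)\in\mathcal N^\varepsilon$ and $|\nu|\le\rho$. The point $x=:\pi^\varepsilon(w)$ is the nearest point of $M^\varepsilon$, and $\nu=\lambda\xi$ with $\lambda\le1/(2\kappa)$. Moreover,*

$$|\pi^\varepsilon(w)-\pi^{\varepsilon'}(w')|\le2|w-w'|+C|\varepsilon-\varepsilon'|^{1/2}. \tag{2.2}$$

*Proof* The KKT conditions at a nearest point give a representation. Any representation has $\lambda\le\rho/\beta\le1/(2\kappa)$. For a second one, $w'=x'+\nu'$ with radius $\varepsilon'$, (2.1) gives

$$\nu^\top(x'-x)\le C|\varepsilon-\varepsilon'|+\tfrac14|x'-x|^2 .$$

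Adding the symmetric inequality yields $(w-w')^\top(x-x')\ge\frac12|x-x'|^2-C|\varepsilon-\varepsilon'|$. This implies (2.2) and uniqueness. □

We write $\pi=\pi^0$. The map $\pi^\varepsilon$ is the gradient of the convex function $\frac12(|w|^2-\operatorname{dist}^2(w,M^\varepsilon))$. Its Jacobian is therefore symmetric and positive semidefinite wherever it exists.

### 2.2 Nondegeneracy without the Reduction Ansatz

The next definition is a form of the one in [7].

**Definition 2.3** Let $\bar x$ be a KKT point of $SIP(c)$, let $\nu=c-\nabla f(\bar x)$, and choose $t>0$ with $t|\nu|<\rho/2$. We call $\bar x$ *nondegenerate* if $P=D\pi(\bar x+t\nu)$ exists and

$$\mathcal H=I+P^{1/2}\big(tD^2f(\bar x)-I\big)P^{1/2}$$

is nonsingular. The *Morse index* of $\bar x$ is the number of negative eigenvalues of $\mathcal H$. For $SIP^\varepsilon(c)$ we use $\pi^\varepsilon$ in place of $\pi$.

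The choice of $t$ is irrelevant. Indeed, $w\mapsto(\pi(w),(w-\pi(w))/t)$ is a bi-Lipschitz parametrization of $\mathcal N^0$ near $(\bar x,\nu)$. So $P$ exists exactly if $\mathcal N^0$ has an $n$-dimensional tangent space there. On the kernel of $P$, the matrix $\mathcal H$ is the identity. On the range of $P$, it is congruent to the form $d\mapsto d^\top D^2f(\bar x)d+d^\top d'$, where $(d,d')$ lies in that tangent space.

The definition extends the classical one. Suppose that $M$ is locally given by active $C^2$ constraints $G_i\ge0$ with independent gradients and multipliers $\lambda_i>0$. Let $T$ be their tangent space, and let $B$ be the restriction of $-\sum\lambda_iD^2G_i(\bar x)$ to $T$. By the implicit function theorem, $P$ vanishes on $T^\perp$ and equals $(I+tB)^{-1}$ on $T$. Hence $\mathcal H|_T$ is congruent to the restricted Hessian of the Lagrangian. This applies to the nondegenerate KKT points of [11], and to $SIP^\varepsilon(c)$ with $\varepsilon>0$.

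**Lemma 2.4** *A nondegenerate KKT point is a local minimizer if and only if its Morse index is zero.*

*Proof* Scale the objective function so that $t=1$, and put $\bar w=\bar x+\nu$. Then

$$\operatorname{dist}^2(\bar w+k,M)=|\nu|^2+2\nu^\top k+k^\top(I-P)k+o(|k|^2).$$

For $\bar x+d\in M$, the left side is at most $|\nu+k-d|^2$. So the increment $\Delta$ of the objective function from $\bar x$ to $\bar x+d$ satisfies

$$2\Delta\ge2k^\top d-k^\top Pk+d^\top(D^2f(\bar x)-I)d+o(|k|^2+|d|^2),$$

with equality if $\bar x+d=\pi(\bar w+k)$. In the case of equality, $2\Delta=k^\top P^{1/2}\mathcal HP^{1/2}k+o(|k|^2)$. Thus a positive index excludes a local minimizer.

If $\mathcal H$ is positive definite, then so is $(P+\mu I)^{-1}+D^2f(\bar x)-I$ for small $\mu>0$. The choice $k=(P+\mu I)^{-1}d$ now gives quadratic growth. □

### 2.3 Semialgebraic sets

A set has *complexity at most $s$*, where $s\ge2$, if it is a Boolean combination of inequalities in at most $s$ polynomials of degree at most $s$. The complexity of a map is that of its graph. We use effective quantifier elimination in the following form.

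**Theorem 2.5** ([1, Chap. 14]) *Consider a first order formula over $\mathbb R$ that involves real parameters and a set of complexity at most $s$. The set which it defines has complexity at most $s^{C_0}$, where $C_0$ depends only on the formula.*

We need four standard consequences, with suitable exponents $C_0$.

(S1) A subset of $\mathbb R$ of complexity $s$ has at most $s^{C_0}$ connected components.

(S2) Let $u$ be a function of one variable of complexity $s$. After removal of at most $s^{C_0}$ points, $u$ is $C^1$ and monotone on each remaining interval. In particular, $\int|\dot u|\le Cs^{C_0}\sup|u|$.

(S3) A set-valued map of complexity $s$ with nonempty compact values has a selection of complexity at most $s^{C_0}$, namely the lexicographic minimum.

(S4) If a subset $E$ of a fixed cube in $\mathbb R^n$ has complexity $s$, then $\operatorname{vol}(E+[-\sigma,\sigma]^n)\le\operatorname{vol}E+Cs^{C_0}\sigma$ for $0<\sigma\le1$.

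For (S2), apply (S1) to the finite, first order definable set of points near which $u$ is not $C^1$ and monotone. For (S4), thicken $E$ in one coordinate at a time and use (S1) and Fubini's theorem.

## 3 Smoothing for almost every objective function

### 3.1 Main results

**Assumption 3.1** The function $g$ is $C^N$, and $Y$ is a finite union of sets $\varphi_j([0,1]^m)$ with $\varphi_j\in C^N(\mathbb R^m,\mathbb R^m)$.

The condition on $Y$ holds if $Y=\{v\ge0\}$ with $v\in C^N$ and the active gradients of $v$ are linearly independent everywhere. It also holds, for every $N$ and without a constraint qualification, if $v$ is real analytic. In that case $Y$ is the image of a compact analytic manifold of dimension at most $m$ under an analytic map [2, Theorem 0.1]. Finite sets $Y$ are allowed as well.

**Theorem 3.2** *For each $n$ and each $\alpha\in(0,1)$ there is a number $\gamma=\gamma(n,\alpha)$ with the following property. Let Assumptions 2.1 and 3.1 hold with $N\ge\gamma m$, and let $f\in C^2$. Then for almost every $c\in\mathbb R^n$:*

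*(a) $SIP(c)$ has finitely many KKT points, and all of them are nondegenerate.*

*(b) For all sufficiently small $\varepsilon>0$, each KKT point $\bar x$ of $SIP(c)$ has exactly one KKT point $x^\varepsilon$ of $SIP^\varepsilon(c)$ within distance $\varepsilon^\alpha$, and $SIP^\varepsilon(c)$ has no other KKT points.*

*(c) For these $\varepsilon$, the point $x^\varepsilon$ is nondegenerate in the classical sense and has the Morse index of $\bar x$. It is a local minimizer if and only if $\bar x$ is one.*

Part (a) is essentially due to Fu [7] and does not need Assumption 3.1. The new assertions are (b) and (c). The threshold for $\varepsilon$ depends on $c$, and we do not compute $\gamma$. The constant $\gamma(n)$ in the abstract is $\gamma(n,1/2)$.

**Theorem 3.3** *Let $k\in\mathbb N$, $n=2$ and $f=0$. In each of the following classes there are constraints whose feasible set is the closed unit disc and satisfies EMFCQ:*

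*(a) $g$ is a polynomial, $m=4$, and $Y=\{v\ge0\}$ with $v\in C^\infty$;*

*(b) $g\in C^N$ for a prescribed $N\ge2$, and $Y=[0,1]^m$ with $m=4N+2$.*

*They can be chosen so that, for every $c\ne0$, the problem $SIP(c)$ has a single KKT point, which is nondegenerate, whereas $SIP^\varepsilon(c)$ has at least $k$ local minimizers for all sufficiently small $\varepsilon>0$.*

The rest of this section proves Theorem 3.2. The main task is to show that $D\pi^\varepsilon$ converges to $D\pi$ almost everywhere, uniformly on suitable shrinking balls.

### 3.2 A semialgebraic substitute for $h$

Fix $\theta=\min\{(1-\alpha)/4,\ 1/(36n+63)\}$. For a small dyadic number $\delta=2^{-i}$ put

$$K=\delta^{-\theta},\qquad r=K^3\delta,\qquad \sigma=\delta^{1/3},\qquad \tau=K^{-6}.$$

Then

$$K^{12n+21}\sigma\le1,\qquad K^6\le\delta^{-1/6},\qquad r\le\delta^{1/2}. \tag{3.1}$$

**Lemma 3.4** *Let $N\ge3$. For small $\delta$ there is an $L$-Lipschitz, $\kappa$-semiconvex function $\tilde h$ on $\Omega$ with $|h-\tilde h|\le\delta^3$, whose hypograph has complexity $s\le C\delta^{-3(n+m)/N}$.*

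*Proof* Take a grid of mesh $1/d$. Form the Taylor polynomials of degree $N-1$ of $(x,u)\mapsto-g(x,\varphi_j(u))$ at the grid points, and glue them by the partition of unity of tensor product cubic B-splines. The result $p_j$ is $C^2$. It is a polynomial of bounded degree on each of the $O(d^{n+m})$ grid cells in $\Omega\times[0,1]^m$. The approximation error in derivatives of order $l\le2$ is $O(d^{l-N})$.

Choose $d=\lceil C\delta^{-3/N}\rceil$ and $\tilde h(x)=\max_{j,u}p_j(x,u)$. The hypograph of $\tilde h$ is a union of $O(d^{n+m})$ sets, one for each $j$ and each cell. Each is the projection of a set of bounded complexity, and so has bounded complexity. □

We call a set or map *tame* if it is defined from the hypograph of $\tilde h$ by one of finitely many first order formulas which depend only on $n$. The formulas used will be evident. For instance, $\partial_r\tilde h$ is tame by (2.1) and Carathéodory's theorem.

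We write $a\lesssim b$ for $a\le Cs^{C_0}b$ with $C_0=C_0(n)$. Only finitely many exponents $C_0$ occur, and they do not depend on $m$, $N$ or $\theta$. We choose $\gamma\ge3$ larger than $3(n+1)C_0/\theta$ for all of them. For $N\ge\gamma m$ and small $\delta$ we then have

$$a\lesssim b\quad\Longrightarrow\quad a\le Kb. \tag{3.2}$$

For $\varepsilon\in[\delta/2,\delta]$, differentiation of the kernel gives

$$|\nabla h^\varepsilon-\nabla\tilde h^\varepsilon|\le C\delta^2,\qquad\|D^2h^\varepsilon-D^2\tilde h^\varepsilon\|\le C\delta. \tag{3.3}$$

### 3.3 Convergence of the projections

Fix a closed cube $Q\subset W\setminus M$ with edges parallel to the axes. For small $\delta$ and $\varepsilon\le\delta$, it is disjoint from $M^\varepsilon$. For $w\in Q$, let $Z(w)$ be the set of all $x$ with

$$|w-x|\le1,\qquad|\tilde h(x)|\le C_1\delta,\qquad|w-x-\lambda\xi|\le C_1\delta$$

for some $\lambda\in[0,1/(2\kappa)]$ and some $\xi\in\partial_{2\delta}\tilde h(x)$. The map $Z$ is tame and has compact values.

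**Lemma 3.5** *For a suitable constant $C_1$, we have $\pi^\varepsilon(w)\in Z(w)$ for all $w\in Q$ and $\varepsilon\in[0,\delta]$. Any $x,x'\in Z(w)$ satisfy*

$$|x-x'|^2\le C\delta,\qquad\big||w-x|^2-|w-x'|^2\big|\le C\delta. \tag{3.4}$$

*Proof* For $x=\pi^\varepsilon(w)$ we have $h^\varepsilon(x)=0$, so $|\tilde h(x)|\le C\delta$. Also $w-x=\lambda\xi$ with $\xi\in\partial_\delta h(x)$ and $\lambda\le1/(2\kappa)$.

It remains to pass from $h$ to $\tilde h$, which we do as in [3]. Given $\xi_0\in\partial h(z_0)$, let $z_1$ minimize $\tilde h(z)-\xi_0^\top z+(\frac\kappa2+1)|z-z_0|^2$ over $\Omega$. By (2.1), $|z_1-z_0|^2\le2\delta^3\le\delta^2$. Moreover $\xi_0-(\kappa+2)(z_1-z_0)\in\partial\tilde h(z_1)$. Thus $\xi$ is within $C\delta$ of $\partial_{2\delta}\tilde h(x)$.

Now let $x,x'\in Z(w)$. Apply (2.1) for $\tilde h$ to the subgradients that make up $\xi$. This gives $(w-x)^\top(x'-x)\le C\delta+\frac14|x'-x|^2$, and hence

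$$|w-x'|^2\ge|w-x|^2+\tfrac12|x'-x|^2-C\delta .$$

Together with the symmetric inequality, this proves (3.4). □

By a *line* we mean a segment $w(t)=w_*+ta$, $t\in\mathcal I$, which crosses $Q$ in the direction of a coordinate vector $a$. All estimates below are uniform over lines. The next lemma is a quantitative relative of Verdier's condition [16].

**Lemma 3.6** *Let $x(t)\in Z(w(t))$ be a tame selection along a line, and let $\delta\le R\le1$. Put*

$$S_R(t)=\max\{|\xi^\top\dot x(t)|\mid\xi\in\partial_R\tilde h(x(t))\}.$$

*Then $\int_{\mathcal I}|\dot x|\lesssim1$ and $\int_{\mathcal I}S_R\lesssim R$.*

*Proof* The first bound is (S2). By (S3) there are tame maps $z(t)$ and $\xi(t)\in\partial\tilde h(x(t)+z(t))$ with $|z(t)|\le R$ which attain the maximum.

If a curve and its composition with $\tilde h$ are both differentiable at a point, then (2.1) gives the chain rule there for every subgradient. Hence, outside a finite set,

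$$\xi^\top\dot x=\frac d{dt}\tilde h(x+z)-\xi^\top\dot z .$$

The tame functions $\tilde h(x+z)$ and $z$ are bounded by $CR$, and $|\xi|\le L$. So (S2) gives the second bound. □

**Proposition 3.7** *Let $E_\delta=\{w\in Q\mid\operatorname{diam}Z(w)>K^2\delta\}$. The $\sigma$-neighborhood of $E_\delta$ has measure at most $C/K$.*

*Proof* Along a line, let $x(t)$ and $x'(t)$ be tame selections which minimize and maximize $a^\top x$ over $Z(w(t))$. Outside a finite set,

$$a^\top(x'-x)=\frac12\frac d{dt}\big(|w-x|^2-|w-x'|^2\big)+(w-x)^\top\dot x-(w-x')^\top\dot x' .$$

By (3.4) and (S2), the absolute value of the first term has integral $\lesssim\delta$. The definition of $Z$ gives $|(w-x)^\top\dot x|\le CS_{2\delta}+C_1\delta|\dot x|$, and similarly for $x'$. By Lemma 3.6 the other two terms obey the same bound.

Integrating over parallel lines and summing over $a$, we get $\int_Q\operatorname{diam}Z\lesssim\delta$. Thus $\operatorname{vol}E_\delta\le1/K$ by (3.2). Since $E_\delta$ is tame, (S4) and (3.1) finish the proof. □

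### 3.4 Convergence of their Jacobians

In general $\nabla h^\varepsilon(x)$ may change by order $\tau$ when $(x,\varepsilon)$ changes by $\tau\delta$. The next lemma shows that its component in a direction of bounded curvature changes much less.

**Lemma 3.8** *Let $x\in W$, $\varepsilon,\varepsilon'\in[\delta/2,\delta]$, $|x'-x|+|\varepsilon'-\varepsilon|\le2\tau\delta$ and $|e|\le2$. Then*

$$\big|e^\top\big(\nabla h^{\varepsilon'}(x')-\nabla h^\varepsilon(x)\big)\big|\le C\delta^{1/2}\big(1+|e^\top D^2h^\varepsilon(x)e|\big)^{1/2}.$$

*Proof* Adding $\frac\kappa2|\cdot|^2$ to $h$ changes the left side by $O(\delta)$ and the quadratic form by $O(1)$. After this and a further approximation, we may assume that $h$ is smooth and convex, with bounded Lipschitz constant. Then $\int_{B(x,2\delta)}\operatorname{tr}D^2h\le C\delta^{n-1}$.

Let $(x_u,\varepsilon_u)$, $u\in[0,1]$, be the segment from $(x,\varepsilon)$ to $(x',\varepsilon')$, and put $H_u=D^2h^{\varepsilon_u}(x_u)$. Fix an integer $l\ge1/(6\theta)$, so that $\tau^l\le\delta$. The function $\eta^{1/l}$ is Lipschitz. This gives the Harnack inequality

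$$\eta_{\varepsilon_u}(x_u-z)\le C\eta_\varepsilon(x-z)+C\tau^l\delta^{-n}\qquad\text{for }z\in B(x,2\delta),$$

and the left side vanishes for all other $z$. Integration against $e^\top D^2h(z)e\ge0$ yields $e^\top H_ue\le Ce^\top H_0e+C$. Finally,

$$\frac d{du}\,e^\top\nabla h^{\varepsilon_u}(x_u)=\int\eta(z)\,e^\top D^2h(x_u-\varepsilon_uz)\big(x'-x-(\varepsilon'-\varepsilon)z\big)\,dz .$$

By the Cauchy–Schwarz inequality, its absolute value is at most $C\delta\,(e^\top H_ue)^{1/2}(\operatorname{tr}H_u)^{1/2}$. Since $\operatorname{tr}H_u\le C/\delta$, the assertion follows. □

For $0<\varepsilon\le\delta$ and $\hat w\in Q$, the point $\hat x=\pi^\varepsilon(\hat w)$ solves

$$\hat w=\hat x+\lambda\nabla h^\varepsilon(\hat x),\qquad h^\varepsilon(\hat x)=0,\qquad 1/C\le\lambda\le1/(2\kappa). \tag{3.5}$$

The lower bound holds because $Q$ has positive distance from $M$. Since $I+\lambda D^2h^\varepsilon\succeq\frac12I$, the implicit function theorem shows that $\pi^\varepsilon(\hat w)$ is smooth in $(\hat w,\varepsilon)$.

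For a coordinate vector $a$, let $E^a_\delta$ be the set of all $w\in Q\setminus E_\delta$ with $w+\sigma a\in Q$ which have a *witness*. By this we mean a pair $\hat w\in Q$, $\varepsilon\in[\delta/2,\delta]$ with

$$|\hat w-w|\le r,\qquad\Big|D\pi^\varepsilon(\hat w)a-\frac{\pi(w+\sigma a)-\pi(w)}\sigma\Big|>K^{-1/2}. \tag{3.6}$$

The points with a witness form a countable union of compact sets, so $E_\delta^a$ is measurable.

**Proposition 3.9** *We have $\operatorname{vol}E^a_\delta\le C/K$.*

*Proof* By Fubini's theorem, it suffices to prove the corresponding bound on each line in the direction $a$. Call $t$ *bad* if $w(t)\in E^a_\delta$. Fix a tame selection $x(t)\in Z(w(t))$, and put

$$S=S_{4r},\qquad q(t,z)=\frac d{dt}\tilde h(x(t)+z)\quad(|z|\le4r).$$

For each $z$, the function $q(\cdot,z)$ is tame and defined outside a finite set. By the chain rule, $|q(t,z)|\le S(t)$.

*Step 1: Good intervals.* Divide $\mathcal I$ into intervals of equal length $\ell\in[\frac12K^{-3n-8},K^{-3n-8}]$. Call such an interval $J$ *good* if

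(G1) on $J$, the curve $x$ is $C^1$ and satisfies $|\dot x|\le K^2$ and $S\le K^2r$;

(G2) $\operatorname{osc}_J\dot x\le1/K$;

(G3) $\int_{|z|\le4r}\operatorname{osc}_Jq(\cdot,z)\,dz\le\delta^{n+1}/K$.

Here $\operatorname{osc}_J$ is the diameter of the set of values taken on $J$.

By Lemma 3.6 and (3.2), the points at which (G1) fails form a set of measure at most $2/K$. This set has at most $K$ components. The intervals meeting it have total length at most $2/K+2K\ell$.

Now sum over the intervals satisfying (G1). Piecewise monotonicity (S2), together with the bounds in (G1), gives

$$\sum_J\operatorname{osc}_J\dot x\le K^3,\qquad\sum_J\operatorname{osc}_Jq(\cdot,z)\le K^3r\quad\text{for each }z .$$

So at most $K^4$ of these intervals violate (G2). Since $K^3r^{n+1}=K^{3n+6}\delta^{n+1}$, at most $CK^{3n+7}$ violate (G3). Hence the intervals which are not good have total length $O(1/K)$.

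We discard them. We also discard the last piece of length $\sigma$ of each good interval, which costs $O(\sigma/\ell)=O(1/K)$. By (3.4), $|x(t)-\pi(w(t))|\le C\delta^{1/2}$. By (G2) and (3.1), every remaining $t$ therefore satisfies

$$\frac{\pi(w(t)+\sigma a)-\pi(w(t))}\sigma=\dot x(t)+O(1/K). \tag{3.7}$$

*Step 2: The mollified gradient along the curve.* Let $J$ be good. For $t\in J$, $|\zeta|\le3r$ and $\varepsilon\in[\delta/2,\delta]$ put $F(t,\zeta,\varepsilon)=\nabla\tilde h^\varepsilon(x(t)+\zeta)$. Then

$$\partial_tF(t,\zeta,\varepsilon)=D^2\tilde h^\varepsilon(x(t)+\zeta)\,\dot x(t)=\int\nabla\eta_\varepsilon(\zeta-z)\,q(t,z)\,dz .$$

By (G1), $|\partial_tF|\le CK^2r/\delta=CK^5$, and the derivatives of $\partial_tF$ in $(\zeta,\varepsilon)$ are bounded by $CK^5/\delta$. By (G3), $\partial_tF$ varies by $O(1/K)$ as $t$ runs through $J$. Consequently, for $t,t'\in J$ and $|\zeta'-\zeta|+|\varepsilon'-\varepsilon|\le2\tau\delta$,

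$$F(t',\zeta',\varepsilon')-F(t,\zeta',\varepsilon')=(t'-t)\big(\partial_tF(t,\zeta,\varepsilon)+O(1/K)\big). \tag{3.8}$$

*Step 3: Labels.* For each remaining bad $t$ choose a witness $(\hat w,\varepsilon)$. Let $\hat x$ and $\lambda$ be as in (3.5), and put $\zeta=\hat x-x(t)$. Since $w(t)\notin E_\delta$, Lemmas 2.2 and 3.5 give $|\zeta|\le2r+K^2\delta\le3r$. By (3.3) and (3.5),

$$w(t)-x(t)=\lambda F(t,\zeta,\varepsilon)+O(r). \tag{3.9}$$

We call $(\zeta/\delta,\varepsilon/\delta,\lambda)$ the *label* of $t$. The possible labels can be covered by $C(K^3/\tau)^n\tau^{-2}=CK^{9n+12}$ cells of diameter $\tau$.

We claim that two remaining bad parameters $t,t'$ in the same interval $J$, with labels in the same cell, satisfy $|t'-t|<\sigma$.

*Step 4: Proof of the claim.* Suppose that $|t'-t|\ge\sigma$. Primes will indicate the data of $t'$. For the witness of $t$ write

$$p=\nabla h^\varepsilon(\hat x),\qquad H=D^2h^\varepsilon(\hat x),\qquad\hat P=D\pi^\varepsilon(\hat w),$$

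and abbreviate $\dot x=\dot x(t)$. Let $b$ be any unit vector and put $e=\hat Pb$. Differentiation of (3.5) gives a number $\mu$ with

$$b=(I+\lambda H)e+\mu p,\qquad p^\top e=0. \tag{3.10}$$

Thus $e^\top(I+\lambda H)e=b^\top e$, which implies $|e|\le2$ and $|e^\top He|\le C$. Since $H+\kappa I$ is positive semidefinite with norm at most $C/\delta$, we get $|He|\le C\delta^{-1/2}$. As $|p|\ge\beta$, also $|\mu|\le C\delta^{-1/2}$.

By (3.3), $p$ is within $C\delta^2$ of $\partial_{4r}\tilde h(x(t))$. So (G1) gives $|p^\top\dot x|\le CK^5\delta$. Multiplying (3.10) by $\dot x$ and using (3.1), we find

$$b^\top\dot x=e^\top\dot x+\lambda e^\top H\dot x+O(1/K). \tag{3.11}$$

Next, $e^\top p=0$, (3.3) and Lemma 3.8 imply

$$e^\top F(t,\zeta,\varepsilon)=O(\delta^2),\qquad e^\top F(t,\zeta',\varepsilon')=O(\delta^{1/2}).$$

Subtract (3.9) at $t$ from (3.9) at $t'$, and multiply by $e$. On the left we use (G2). On the right we use the last two estimates and (3.8). The result is

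$$(t'-t)\big(e^\top(a-\dot x)+O(1/K)\big)=(t'-t)\,\lambda'\big(e^\top\partial_tF(t,\zeta,\varepsilon)+O(1/K)\big)+O(\delta^{1/2}).$$

Here $|\lambda'-\lambda|\,|\partial_tF|\le C\tau K^5=C/K$. By (3.3), $\partial_tF(t,\zeta,\varepsilon)=H\dot x+O(K^2\delta)$. Also $\delta^{1/2}/|t'-t|\le\delta^{1/6}\le1/K$. Division by $t'-t$ therefore gives

$$e^\top a=e^\top\dot x+\lambda e^\top H\dot x+O(1/K).$$

Compare this with (3.11). Since $\hat P$ is symmetric, $b^\top\hat Pa=e^\top a=b^\top\dot x+O(1/K)$. As $b$ was arbitrary, $\hat Pa=\dot x+O(1/K)$. In view of (3.7), this contradicts (3.6) for small $\delta$. The claim is proved.

*Step 5: Counting.* There are at most $CK^{3n+8}$ intervals and $CK^{9n+12}$ cells. By the claim, the remaining bad parameters are covered by $CK^{12n+20}$ sets of diameter at most $\sigma$. By (3.1), their outer measure is at most $C/K$. □

From now on, we associate with $\varepsilon$ the dyadic number $\delta$ with $\delta/2<\varepsilon\le\delta$, and the corresponding $K$, $r$ and $\sigma$.

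**Proposition 3.10** *For almost every $\bar w\in W$, we have $\bar w\notin\partial M$ and $D\pi(\bar w)$ exists. Moreover, for all small $\varepsilon>0$, the map $\pi^\varepsilon$ is smooth on $B(\bar w,\sigma)$, and*

$$\sup_{|w-\bar w|<\sigma}|\pi^\varepsilon(w)-\pi(w)|\le K^2\delta,\qquad\lim_{\varepsilon\to0}\ \sup_{|w-\bar w|\le r}\|D\pi^\varepsilon(w)-D\pi(\bar w)\|=0. \tag{3.12}$$

*Proof* The set $\partial M$ is null. Near an interior point of $M$, the map $\pi^\varepsilon$ is the identity for small $\varepsilon$. The set $W\setminus M$ is covered by the interiors of countably many cubes $Q$.

For each cube, the bounds $C\delta^\theta$ in Propositions 3.7 and 3.9 are summable over dyadic $\delta$. By the Borel–Cantelli lemma, almost every interior point $\bar w$ of $Q$ avoids the $\sigma$-neighborhood of $E_\delta$ and all sets $E^a_\delta$ for all small $\delta$. The first property and Lemma 3.5 give the first estimate. By Rademacher's theorem, the difference quotients in (3.6) converge to $D\pi(\bar w)a$ for almost every $\bar w$. So the second property gives the limit. □

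### 3.5 Correspondence of the KKT points

*Proof of Theorem 3.2* It suffices to consider $c$ in a bounded set. After multiplying $f$ and $c$ by a small positive number, we may assume that $|c-\nabla f|\le\rho/4$ on $\Omega$. In particular, $t=1$ is admissible in Definition 2.3. Consider the normal maps (cf. [14])

$$\Theta^\varepsilon(w)=\nabla f(\pi^\varepsilon(w))+w-\pi^\varepsilon(w),\qquad\Theta=\Theta^0 .$$

By Lemma 2.2, $\pi^\varepsilon$ maps the solutions $w\in W$ of $\Theta^\varepsilon(w)=c$ bijectively onto the KKT points of $SIP^\varepsilon(c)$. For small $\varepsilon$, all these solutions lie in the compact set $\{\operatorname{dist}(\cdot,M)\le\rho/3\}$.

The map $\Theta$ is Lipschitz. It therefore sends the exceptional set of Proposition 3.10 to a null set. By the area formula, it also sends the points with singular Jacobian to a null set. Let $c$ lie outside both sets.

Then $\Theta^{-1}(c)$ is compact and discrete, hence finite. For $\bar w\in\Theta^{-1}(c)$ and $\bar x=\pi(\bar w)$, the matrix

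$$D\Theta(\bar w)=I+(D^2f(\bar x)-I)D\pi(\bar w)$$

is nonsingular, and it has the same determinant as $\mathcal H$. This proves (a).

Let $\Theta^\varepsilon(w)=c$. By (2.2), $|\Theta(w)-c|\le C\varepsilon^{1/2}$. For small $\varepsilon$, the point $w$ is thus close to some $\bar w\in\Theta^{-1}(c)$, and $|w-\bar w|\le C|\Theta(w)-c|$ because $D\Theta(\bar w)$ is nonsingular. This first gives $|w-\bar w|\le C\varepsilon^{1/2}<\sigma$. The first estimate in (3.12) then improves the bound to $|w-\bar w|\le CK^2\delta\le r$. So all solutions lie in the closed balls of radius $r$ around the points of $\Theta^{-1}(c)$.

On such a ball, $D\Theta^\varepsilon$ converges uniformly to $D\Theta(\bar w)$ by (3.12). Moreover $|\Theta^\varepsilon(\bar w)-c|\le CK^2\delta=o(r)$. Hence

$$w\mapsto w-D\Theta(\bar w)^{-1}\big(\Theta^\varepsilon(w)-c\big)$$

is a contraction of the ball into itself. The ball contains exactly one solution $w^\varepsilon$. The KKT point $x^\varepsilon=\pi^\varepsilon(w^\varepsilon)$ satisfies $|x^\varepsilon-\bar x|\le3r\le\varepsilon^\alpha$ for small $\varepsilon$. This proves (b).

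By (3.12), the matrix of Definition 2.3 at $x^\varepsilon$ converges to the one at $\bar x$. It is therefore nonsingular and has the same index. Since $\bar w\notin\partial M$, either the constraint is inactive at $x^\varepsilon$, or it has a nonzero gradient and a positive multiplier. So $x^\varepsilon$ is nondegenerate in the classical sense. Lemma 2.4 completes the proof of (c). □

## 4 Spurious minimizers on the disc

In the following example, $G$ oscillates along the circle at every distance from it, with wavelength comparable to that distance. The set $M$ does not see these oscillations, but every mollification does. Condition (G3) is what excludes this behavior in Sect. 3.

*Proof of Theorem 3.3* We use polar coordinates $(\varrho,\vartheta)$.

*Step 1: The optimal value function.* Let $\chi\in C^\infty(\mathbb R)$ be positive on $(1/8,1/4)$ and zero elsewhere. For a number $A>0$ to be chosen, put

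$$\psi_j=A\,4^{-j}\chi\big(2^j(\varrho-1)\big)\cos(2^j\vartheta),\qquad\psi=\sum_{j\ge j_0}\psi_j,\qquad G(x)=1-|x|^2+\psi(x).$$

The supports of the $\psi_j$ are annuli with disjoint interiors, and their second derivatives are bounded by $CA$. So $\nabla G$ is Lipschitz, and

$$|\psi|\le CA(\varrho-1)^2,\qquad|\nabla\psi|\le CA|\varrho-1|. \tag{4.1}$$

Choose $j_0$ so large that $|\psi|\le1$ and $|\nabla\psi|\le1/2$. Then $G$ decreases strictly along rays for $\varrho\ge1/2$, and $\{G\ge0\}$ is the unit disc. On its boundary, $\nabla G(x)=-2x$.

*Step 2: The smoothed problem.* We have $G^\varepsilon=1-|x|^2-\mu\varepsilon^2+\psi^\varepsilon$ with $\mu=\int\eta(z)|z|^2dz$. For small $\varepsilon$, this function is positive for $\varrho\le1/2$ and decreases strictly along rays for $\varrho\ge1/2$. Thus $M^\varepsilon=\{\varrho\le R(\vartheta)\}$ with a smooth function $R$. Let $u(\vartheta)$ be the restriction of $\psi^\varepsilon$ to the unit circle. By (4.1),

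$$R(\vartheta)=1-\tfrac\mu2\varepsilon^2+\tfrac12u(\vartheta)+O(\varepsilon^3), \tag{4.2}$$

where the constant may depend on $A$.

Since $\eta$ is radial, $u=\sum_jb_j\cos(2^j\vartheta)$, where $b_j$ is the value of $\psi_j^\varepsilon$ at the point $x=(1,0)$. We have $b_j=0$ unless $2^{-j-3}<\varepsilon$. Hence $u$ has a period of at most $16\pi\varepsilon$.

Choose $j$ with $s:=2^j\varepsilon\in(1/2,1]$. Uniformly in $s$, as $\varepsilon\to0$,

$$b_j=A\,4^{-j}\Big(\int\eta(z)\chi(sz_1)\cos(sz_2)\,dz+o(1)\Big).$$

The integral is positive and continuous in $s\in[1/2,1]$. So $b_j\ge c_0A\varepsilon^2$, with $c_0>0$ independent of $A$. Since $b_j$ is a Fourier coefficient of $u$, it follows that $\max u-\min u\ge c_0A\varepsilon^2$.

Put $\Lambda=16\pi(k+1)$ and fix $A>4\Lambda^2/c_0$. Let $c\ne0$ have polar angle $\vartheta_0$. The interval $[\vartheta_0,\vartheta_0+\Lambda\varepsilon]$ contains $k+1$ global minimizers of $u$, spaced one period apart. On this interval, (4.2) gives

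$$\Big|R(\vartheta)\cos(\vartheta-\vartheta_0)-\big(1-\tfrac\mu2\varepsilon^2+\tfrac12u(\vartheta)\big)\Big|\le\Lambda^2\varepsilon^2$$

for small $\varepsilon$. As $\frac12(\max u-\min u)>2\Lambda^2\varepsilon^2$, the function $R(\vartheta)\cos(\vartheta-\vartheta_0)$ has a local maximizer strictly between any two consecutive ones of these points. Near the corresponding boundary points, $c^\top x$ increases along rays. So they are $k$ distinct local minimizers of $-c^\top x$ on $M^\varepsilon$.

*Step 3: The constraints in (a).* Let $\kappa'$ be a Lipschitz constant of $\nabla G$, and let $\Sigma=[-2,2]^2$. The polynomials

$$q_*(x)=2-|x|^2,\qquad q_z(x)=G(z)+\nabla G(z)^\top(x-z)+\tfrac{\kappa'}2|x-z|^2\quad(z\in\Sigma)$$

majorize $G$, and $q_z(z)=G(z)$. They lie in the span of $1,x_1,x_2,|x|^2$, which we identify with $\mathbb R^4$. The map $z\mapsto q_z$ is Lipschitz. Let $\mathcal Y$ be the convex hull of $q_*$ and all $q_z$. It is compact.

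Take any compact subset of $\mathcal Y$ which contains $q_*$ and all $q_z$. Its pointwise minimum equals $G$ on $\Sigma$ and is negative outside $\Sigma$. So it defines the unit disc, and for small $\varepsilon$ it leads to the sets $M^\varepsilon$ of Step 2. At a boundary point $x$, every active polynomial touches $G$ from above and has gradient $-2x$. Hence EMFCQ holds, and $c/|c|$ is the only KKT point of $SIP(c)$. It is nondegenerate, because Definition 2.3 depends only on the disc and the objective function.

Every closed set is the zero set of a nonpositive $C^\infty$ function $v$. So $Y=\mathcal Y$ and $g(x,y)=y_1+y_2x_1+y_3x_2+y_4|x|^2$ prove (a).

*Step 4: The constraints in (b).* It suffices to find a $C^N$ map $\Phi:\mathbb R^m\to\mathcal Y$ such that $\Phi([0,1]^m)$ contains $q_*$ and all $q_z$. We may then take $g(x,y)=\Phi(y)(x)$. We use a Cantor set construction of the kind that goes back to Whitney [17].

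Index two families of nested sets by finite words $\omega$ in $2^m$ letters, and let $\omega^-$ be $\omega$ without its last letter.

- Start with $Q_\emptyset=[0,1]^m$. In each cube place $2^m$ cubes of a quarter of its side length, so that their concentric $3/2$-dilates are disjoint and lie in its interior.
- Start with $\Sigma_\emptyset=\Sigma$. Divide each square into $2^m$ congruent squares.

Put $q_\emptyset=q_*$. For $\omega\ne\emptyset$, let $q_\omega$ be the polynomial $q_z$ at the center $z$ of $\Sigma_\omega$. Let $\phi_\omega$ be a rescaled copy of a fixed smooth cutoff function with values in $[0,1]$, equal to one on $Q_\omega$ and supported in its dilate. Define

$$\Phi=q_*+\sum_{\omega\ne\emptyset}\phi_\omega\,(q_\omega-q_{\omega^-}).$$

The terms with words of length $i$ have disjoint supports. Their $C^N$ norms are at most $C\,4^{iN}2^{-im/2}=C\,2^{-i}$. So $\Phi\in C^N$.

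Each value of a partial sum is $q_*$ or a convex combination of some $q_{\omega^-}$ and $q_\omega$. So $\Phi$ maps into $\mathcal Y$. Finally, $\Phi(0)=q_*$. If a nested sequence of squares shrinks to $z$, then $\Phi$ takes the value $q_z$ at the intersection of the corresponding cubes. □

## 5 The min–max digraph

The min–max digraph of $SIP^\varepsilon(c)$ has as nodes the local minimizers and maximizers of the objective function on $M^\varepsilon$. Its arcs come from the ascent and descent flows that [10] and [11, Sect. 4] associate with a Riemannian metric. By [10], in the form used for [11, Theorem 4.5], the digraph is strongly connected for generic metrics under three conditions: $M^\varepsilon$ is compact and connected, $\nabla G^\varepsilon$ does not vanish on its boundary, and all KKT points of the objective function and of its negative are nondegenerate. In [11] the last condition is derived from the Reduction Ansatz. For almost every $c$ we can now do without it.

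**Corollary 5.1** *In the setting of Theorem 3.2, let $M$ be connected. For almost every $c$ and all sufficiently small $\varepsilon>0$, the nodes of the min–max digraph of $SIP^\varepsilon(c)$ correspond one-to-one to the local minimizers and maximizers of $f(x)-c^\top x$ on $M$, within distance $\varepsilon^\alpha$. For generic metrics the digraph is strongly connected.*

*Proof* Apply Theorem 3.2 to $(f,c)$ and to $(-f,-c)$. This gives the correspondence and the required nondegeneracy. By Sect. 2.1, $M^\varepsilon$ is compact and $|\nabla G^\varepsilon|\ge\beta$ on its boundary. It is connected because it is the image of the connected set $W$ under $\pi^\varepsilon$. □
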